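# LANDMARK-STABLE FRÉCHET MEANS OF TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anatomical trees can be compared across subjects by attaching a common set of landmarks and treating each subject as a rooted phylogenetic tree. With many landmarks, the Fréchet mean in Billera–Holmes–Vogtmann (BHV) treespace can collapse to a star tree, even when the subjects differ only by a small rate of misplaced landmarks.

This paper keeps the same set of trees and replaces the squared BHV distance by an explicit quadratic loss, an average over triples of landmarks. Every distribution with finite second moments has a unique Fréchet mean for this loss, and the mean satisfies the variance inequality familiar from spaces of non-positive curvature. For a rational sample, its topology and edge lengths are found exactly, in polynomial time, by one convex quadratic program.

For trees of bounded depth we prove three further results. Misplacing a fraction $\varepsilon$ of the landmarks in every subject changes the mean by loss $O(\varepsilon)$. The mean of $n$ independent subjects is within expected loss $O(\log n/n)$ of the population mean. Neither bound depends on the number of landmarks. Finally, as independent random landmarks are added, the mean converges to a unique continuum mean tree, at a polynomial rate that requires no smoothness.

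# CHAPTER 1: INTRODUCTION

## 1.1 Overview

Tree oriented data analysis studies samples in which each observation is a tree. Its most basic task is to summarize such a sample by a mean tree.

Skwerer (2014) represented brain artery systems as points of BHV treespace, with 128 cortical landmarks as leaves. The Fréchet mean was a star tree or very close to one. His reduced landmark analysis found resolved means for small sets of landmarks, and a steady loss of interior edges beyond roughly 24 landmarks. Thus measuring each subject in more detail made the summary less informative.

Sec. 1.3 shows that the BHV distance can cause this effect by itself, because it treats two edges that differ in a single landmark as unrelated coordinates. But the same orthogonality underlies the non-positive curvature of BHV treespace, and hence the uniqueness of its means. The problem addressed here is whether a mean tree can be unique, efficiently computable and stable in the landmarks, all at once.

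We show that the Fréchet mean for the *triplet loss* $D$ of Def. 1.2.1 has all three properties. The main results are as follows.

1. **Uniqueness** (Thm. 2.3.3). A random tree $Y$ with finite second moments has a unique mean $Z$, and $\mathbb E D(X,Y)\ge \mathbb E D(Z,Y)+D(X,Z)$ for every tree $X$.
2. **Computation** (Thm. 2.5.1). For rational data on $r$ landmarks, $Z$ is obtained exactly from a convex quadratic program with $O(r^4)$ variables and constraints.
3. **Stability** (Thms. 3.2.2 and 3.3.1). Suppose all depths are at most $H$. Misplacing a fraction $\varepsilon$ of each subject's landmarks changes the mean by loss at most $16\varepsilon H^2$. Sampling $n$ independent subjects costs expected loss at most $80H^2(1+\log n)/n$.
4. **Limit in the landmarks** (Thms. 4.2.2 and 4.3.1). A random continuum tree of depth at most $H$ has a unique continuum mean. The mean computed from $r$ independent uniform landmarks is within expected loss $O(H^2r^{-1/4}\sqrt{\log r})$ of its restriction to those landmarks.

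All four results rest on one identity for a pair of incompatible edges, Lem. 2.2.2. The rest of this chapter defines the loss and reviews related work.

## 1.2 Phylogenetic trees and the triplet loss

Let $\Omega$ be a set of $r$ landmarks with positive weights $w_i$ summing to one. Write $|A|=\sum_{i\in A}w_i$ for the *mass* of a set and $\#A$ for its cardinality. An integral over landmarks $i,j,\dots$ is taken with respect to the product of these weights, with repetitions allowed.

Two sets *cross* if $A\cap B$, $A\setminus B$ and $B\setminus A$ are all nonempty. A family is *laminar* if no two of its members cross. Let $V$ be the real vector space with a basis vector $e_A$ for each nonempty $A\subseteq\Omega$.

A *tree* is a vector $X=\sum_AX_Ae_A$ with non-negative coefficients and laminar support. The sets in the support are its *clades*, and $X_A$ is the length of the edge separating $A$ from the root. The set $\mathcal T$ of trees is the underlying set of BHV treespace (Billera et al., 2001), with pendant edges and the root edge included.

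For $X\in V$ and sets $I\ne\emptyset$ and $J$, put
$$X(I|J)=\sum_{A\supseteq I,\ A\cap J=\emptyset}X_A,\qquad X(I)=X(I|\emptyset).$$
We omit braces, as in $X(ij|k)$. In a tree, $X(I)$ is the distance from the root to the last common ancestor of $I$. The *depth* of the tree is $\max_iX(i)$. The clades containing $i$ are nested, so every tree satisfies
$$X(ijk)=\min\{X(ij),X(ik)\},\qquad X(ij|k)=\big(X(ij)-X(ik)\big)_+ . \tag{1.1}$$

Trees correspond bijectively to non-negative symmetric matrices with
$$X(ik)\ge\min\{X(ij),X(jk)\}\quad\text{for all }i,j,k. \tag{1.2}$$
The clades at distance $h>0$ from the root are the classes of the relation $X(ij)\ge h$ on $\{i:X(i)\ge h\}$.

**Definition 1.2.1.** The *triplet loss* between trees $X$ and $Y$ is
$$D(X,Y)=\int\big(X(ijk)-Y(ijk)\big)^2+6\int X(ij|k)\,Y(ik|j).$$

The first term compares the depths of common ancestors. The second charges triples that the two trees resolve differently. The loss is symmetric and non-negative, and it vanishes only when $X=Y$. We do not claim that $\sqrt D$ is a metric. The term Fréchet mean is used in its general sense of a minimizer of expected loss.

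Define a symmetric bilinear form on $V$ by
$$\langle X,Y\rangle=\int X(ijk)Y(ijk)-3\int X(ij|k)Y(ik|j). \tag{1.3}$$
On basis vectors it is
$$\langle e_A,e_B\rangle=|A\cap B|^3-3\,|A\cap B|\,|A\setminus B|\,|B\setminus A|. \tag{1.4}$$
The form is not positive definite in general. By (1.1), a tree has $X(ij|k)X(ik|j)=0$. Therefore $D(X,Y)=\langle X-Y,X-Y\rangle$ for trees $X$ and $Y$.

## 1.3 Degeneracy of BHV means with many landmarks

Take an even number $r$ of equally weighted landmarks. Let $X^0$ have two interior clades, the left half and the right half. Give these two edges and the $r$ pendant edges length one. Form $n\ge2$ subjects by moving each landmark to the wrong side with probability $\varepsilon\in(0,1/2)$, independently across landmarks and subjects.

**Proposition 1.3.1.** With probability at least $1-2n^2(1-\varepsilon^2)^r$, the BHV mean of these subjects has no interior edge.

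*Proof.* For two given subjects, a landmark shows each of the four left/right patterns with probability at least $\varepsilon^2$. With the stated probability, all four patterns occur for every pair of subjects. Then every interior clade of one subject crosses every interior clade of another.

Pendant and root edges form a separate Euclidean factor and can be ignored. The geodesic between two subjects passes through the origin and has length $2\sqrt2$ (Owen and Provan, 2011). So the squared distances from any tree to two subjects sum to at least 4. Summing over pairs, the BHV Fréchet function is at least $2n$. The origin attains this value, and the minimizer is unique. ∎

This happens however small $\varepsilon$ is. We return to the example in Sec. 3.2.

## 1.4 Other approaches to averaging trees

Uniqueness and the variance inequality for BHV means follow from Sturm (2003). Algorithms are given by Bačák (2014), Miller et al. (2015) and Goodwin et al. (2024). Stickiness is studied by Hotz et al. (2013) and Lammers et al. (2024). Every edge of a BHV mean must occur exactly in some data tree; see Brown and Owen (2020). The mean studied here is not subject to that restriction.

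Sensitivity to a few wandering leaves is also well known in phylogenetics, where it led to the transfer bootstrap of Lemoine et al. (2018). One remedy is a loss built from small sets of leaves, such as the triples distance of Critchlow et al. (1996) or the path-difference loss considered by Huggins et al. (2011). Such losses can have several minimizers, and least squares fitting of a tree to a dissimilarity matrix is NP-hard (Day, 1987).

The tropical median of equidistant trees is computable in polynomial time (Comăneci and Joswig, 2022). Its loss involves an extreme value over pairs of leaves, so a single leaf can dominate it. Bryant et al. (2017) showed that no regular consensus method for topologies is exactly stable under the addition of leaves. The stability proved here is approximate, and concerns trees with edge lengths.

To our knowledge, the triplet loss and the identity in Lem. 2.2.2 are new. The proofs also use several known ideas:

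- uncrossing against a laminar family, as in Jain (2001);
- optimality conditions modeled on the decomposition of divisors in Zariski (1962);
- the linear constraints of Sherali and Adams (1990);
- the replace-one argument of Bousquet and Elisseeff (2002);
- conditioning to remove correlations, as in Raghavendra and Tan (2012).

# CHAPTER 2: METHODS FOR TRIPLET MEANS

## 2.1 Introduction

Let $Y$ be a random tree whose edge lengths have finite second moments. A sample, with or without weights, is the case of a finitely supported distribution. Put $M=\mathbb EY\in V$. This vector is non-negative, but it is usually not a tree. The *Fréchet function* is
$$F(X)=\mathbb ED(X,Y)=\langle X,X\rangle-2\langle M,X\rangle+\text{constant},\qquad X\in\mathcal T .$$

Minimizing $F$ requires a choice among exponentially many topologies. Sec. 2.2 gives a linear inequality that relates crossing clades. Sec. 2.3 uses it to pass from local to global optimality. Sec. 2.4 derives properties of the mean, and Sec. 2.5 presents the algorithm.

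## 2.2 Crossing clades

**Definition 2.2.1.** For crossing sets $S$ and $T$, let
$$\kappa(S,T)=|T|\,e_S+|S|\,e_T-|S\cap T|\,e_{S\cup T}-|S\cup T|\,e_{S\cap T}-|T\setminus S|\,e_{S\setminus T}-|S\setminus T|\,e_{T\setminus S}.$$
A linear functional $f$ on $V$ is *concave* if $f(\kappa(S,T))\le0$ for all crossing $S,T$.

In this section fix crossing sets $S,T$ and write $\kappa=\kappa(S,T)$. Let $A=S\setminus T$, $B=S\cap T$ and $C=T\setminus S$, with masses $a,b,c$. For a set $U$, let $\alpha,\beta,\gamma$ be the fractions of the masses of $A,B,C$ that lie in $U$. Put
$$o=|U\setminus(S\cup T)|,\qquad R=\alpha(1-\beta)\gamma,\qquad P=(1-\alpha)\beta(1-\gamma).$$

**Lemma 2.2.2 (Crossing identity).** For every nonempty $U$,
$$\langle\kappa,e_U\rangle=-6abc\,\big[(a+b+c+o)R+oP\big]. \tag{2.1}$$
In particular $\langle\kappa,e_U\rangle\le0$, with equality whenever $U$ does not cross $T$.

*Proof.* Regrouping terms gives
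$$\kappa=c\,(e_{A\cup B}-e_A-e_B)+a\,(e_{B\cup C}-e_B-e_C)-b\,(e_{A\cup B\cup C}-e_{A\cup B}-e_{B\cup C}+e_B).$$
For a set function $g$, write $\kappa[g]$ for the value of its linear extension at $\kappa$. Let $\phi$ be a symmetric function of two or three landmarks, and write $\phi_{AB}$, $\phi_{AAB}$ and so on for its averages over products of sets. The three brackets above retain the tuples that meet both $A$ and $B$, both $B$ and $C$, and both $A$ and $C$, respectively. Hence
$$\kappa\Big[E\mapsto\int_{E^2}\phi\Big]=2abc\,(\phi_{AB}+\phi_{BC}-\phi_{AC}), \tag{2.2}$$
$$\kappa\Big[E\mapsto\int_{E^3}\phi\Big]=3abc\,\big[a(\phi_{AAB}-\phi_{AAC})+c(\phi_{BCC}-\phi_{ACC})+b(\phi_{ABB}+\phi_{BBC}-2\phi_{ABC})\big]. \tag{2.3}$$

For a variable set $E$ put $s=|E\cap U|$ and $t=|E\setminus U|$. By (1.4),
$$\langle e_E,e_U\rangle=(s^3+3s^2t)-3|U|\,st .$$
The quantity $2st$ is the mass of the pairs in $E^2$ with exactly one member in $U$. So (2.2) gives
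$$\kappa[st]=2abc\,(P+R).$$
The quantity $s^3+3s^2t$ is the mass of the triples in $E^3$ with at least two members in $U$. On three sets with fractions $x,y,z$ in $U$, the indicator of this event has average $xy+yz+xz-2xyz$. So (2.3) gives
$$\kappa[s^3+3s^2t]=6abc\,\big[a\alpha(1-\alpha)(\beta-\gamma)+c\gamma(1-\gamma)(\beta-\alpha)+b\big(\beta P-(1-\beta)R\big)\big].$$

Now substitute $|U|=a\alpha+b\beta+c\gamma+o$. In $\langle\kappa,e_U\rangle/(6abc)$ the coefficient of $a$ is
$$\alpha\big[(1-\alpha)(\beta-\gamma)-P-R\big]=-R .$$
By symmetry the coefficient of $c$ is also $-R$. The coefficient of $b$ is $\beta P-(1-\beta)R-\beta(P+R)=-R$, and the coefficient of $o$ is $-(P+R)$. This proves (2.1).

If $U\subseteq T$ then $\alpha=o=0$. If $U\supseteq T$ then $\beta=\gamma=1$. If $U\cap T=\emptyset$ then $\beta=\gamma=0$. In each case (2.1) vanishes. ∎

It follows that $\langle M,\cdot\rangle$ is concave for every $M\ge0$. The conflict term in (1.4) has a similar property by itself.

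**Lemma 2.2.3.** Let $\Gamma_U$ be the linear functional with $\Gamma_U(e_E)=|E\cap U|\,|E\setminus U|\,|U\setminus E|$. Then $-\Gamma_U$ is concave.

*Proof.* We have $3\Gamma_U(e_E)=s^3-\langle e_E,e_U\rangle$. By (2.1) and (2.3),
$$\frac{\Gamma_U(\kappa)}{abc}=a\big[\alpha^2(\beta-\gamma)+2R\big]+c\big[\gamma^2(\beta-\alpha)+2R\big]+b\big[\beta^2(\alpha+\gamma)-2\alpha\beta\gamma+2R\big]+2o(P+R).$$
The first bracket equals $\alpha^2\beta(1-\gamma)+(2-\alpha)R\ge0$, and the second is symmetric to it. Since $\alpha+\gamma\ge2\alpha\gamma$, the third is at least $2\alpha\gamma(1-\beta)^2\ge0$. ∎

## 2.3 Optimality conditions

Directional derivatives at a tree test only the edges compatible with that tree. The next lemma extends the test to all edges.

**Lemma 2.3.1 (Uncrossing).** Let $f$ be concave, let $\mathcal L$ be laminar, and let $W\in V$ be supported in $\mathcal L$. Suppose that $f(e_S)\le\langle W,e_S\rangle$ for every $S$ that crosses no member of $\mathcal L$, with equality for $S\in\mathcal L$. Then the inequality holds for every $S$.

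*Proof.* Put $g(S)=f(e_S)-\langle W,e_S\rangle$. We use induction on the number of members of $\mathcal L$ crossed by $S$.

Suppose $S$ crosses $T\in\mathcal L$. No set in the support of $W$ crosses $T$, so $\langle W,\kappa(S,T)\rangle=0$ by Lem. 2.2.2. Concavity of $f$ and $g(T)=0$ then give
$$|T|\,g(S)\le|S\cap T|\,g(S\cup T)+|S\cup T|\,g(S\cap T)+|T\setminus S|\,g(S\setminus T)+|S\setminus T|\,g(T\setminus S).$$

A set that crosses neither $S$ nor $T$ contains $S\cup T$, or is disjoint from it, or lies inside one of $S\setminus T$, $S\cap T$, $T\setminus S$. It therefore crosses none of the four sets on the right. The set $T$ also crosses none of them. So each of the four crosses fewer members of $\mathcal L$ than $S$ does, and $g(S)\le0$ by induction. ∎

For a laminar family $\mathcal L_0$, let $\mathcal T(\mathcal L_0)$ consist of the $X\in V$ such that $\mathcal L_0\cup\operatorname{supp}X$ is laminar and $X_A\ge0$ for $A\notin\mathcal L_0$. Coefficients on $\mathcal L_0$ may have either sign, and $\mathcal T(\emptyset)=\mathcal T$.

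**Proposition 2.3.2.** Let $f$ be concave and put $\Psi(X)=\langle X,X\rangle-2f(X)$.

(a) $\Psi$ attains its minimum on $\mathcal T(\mathcal L_0)$. Every local minimizer $W$ satisfies $f(e_S)\le\langle W,e_S\rangle$ for all $S$, with equality on $\mathcal L_0\cup\operatorname{supp}W$.

(b) If $\mathcal L_0=\emptyset$, then every local minimizer $W$ satisfies $\Psi(X)\ge\Psi(W)+D(X,W)$ for all trees $X$.

*Proof.* (a) Let $X\neq0$ have laminar support. Then $\langle X,X\rangle=\int X(ijk)^2$ by (1.4). Take a maximal set $A$ in the support. There are $i,j\in A$, possibly equal, that lie together in no smaller set of the support. Then $X(ijj)=X_A\ne0$. Thus the form is positive definite on the span of each laminar family. The domain is a finite union of closed cones in such spans, so the minimum is attained.

At a local minimizer $W$, let $\mathcal L=\mathcal L_0\cup\operatorname{supp}W$. Each coefficient in $\mathcal L$ can be moved in both directions. The coefficient of any set that crosses no member of $\mathcal L$ can be increased. The resulting first order conditions are the hypotheses of Lem. 2.3.1.

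(b) Let $g=f-\langle W,\cdot\rangle$. Part (a) gives $g(W)=0$ and $g(X)\le0$. Expanding the form gives $\Psi(X)-\Psi(W)=D(X,W)-2g(X-W)$. ∎

**Theorem 2.3.3 (Uniqueness and variance inequality).** Let $Y$ have finite second moments. Then $F$ has exactly one local minimizer $Z$ on $\mathcal T$, and
$$F(X)\ge F(Z)+D(X,Z)\qquad\text{for all }X\in\mathcal T .$$
The tree $Z$ is characterized by
$$\langle M-Z,X\rangle\le0\ \text{ for all trees }X,\qquad\langle M-Z,Z\rangle=0. \tag{2.4}$$

*Proof.* Apply Prop. 2.3.2 with $f=\langle M,\cdot\rangle$ and $\mathcal L_0=\emptyset$. Part (b), applied to two local minimizers in turn, shows that they coincide. Part (a) gives (2.4). Conversely, (2.4) implies the variance inequality by the expansion in the proof of (b). ∎

We call $Z$ the *triplet mean* of $Y$.

## 2.4 Properties of the mean

**Theorem 2.4.1 (Jensen inequality).** Every concave $f$ satisfies $f(M)\le f(Z)$.

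*Proof.* Apply Prop. 2.3.2(a) to $f$ with $\mathcal L_0=\operatorname{supp}Z$, and let $W$ be a minimizer. Then $f(M)\le\langle W,M\rangle$ because $M\ge0$, and $f(Z)=\langle W,Z\rangle$. Hence
$$f(M)-f(Z)\le\sum_AW_A\,\langle M-Z,e_A\rangle .$$
By (2.4), the terms with $A\in\operatorname{supp}Z$ vanish. In every other term $W_A\ge0$ and $\langle M-Z,e_A\rangle\le0$. ∎

**Corollary 2.4.2.**

(a) Root-to-leaf distances are averaged: $Z(i)=\mathbb EY(i)$. In particular, if $Y$ has depth at most $H$, then so does $Z$.

(b) If the data lie in one closed orthant, then $Z$ is their coordinatewise average.

(c) If a set $U$ almost surely crosses no clade of $Y$, then $Z_U\ge\mathbb EY_U$. In particular, a clade of every subject is a clade of the mean.

*Proof.* (a) The functional $X\mapsto X(i)$ vanishes on every $\kappa(S,T)$, so it and its negative are concave.

(b) Here $M$ is a tree, and $Z=M$ satisfies (2.4).

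(c) The coefficient of $e_U$ in $\kappa(S,T)$ is positive only if $U$ is $S$ or $T$. If $U=S$, then $\Gamma_U(\kappa(S,T))=|S|\,\Gamma_U(e_T)>0$, and the case $U=T$ is symmetric. By Lem. 2.2.3, the functional $f(X)=X_U-N\Gamma_U(X)$ is therefore concave for large $N$. Then $Z_U\ge f(Z)\ge f(M)=M_U$. ∎

The coefficient 6 in Def. 1.2.1 is the exact threshold for uniqueness.

**Proposition 2.4.3.** Replace 6 by $6\lambda$ in Def. 1.2.1, where $\lambda\ge0$. Then all samples, on all landmark sets, have unique means if and only if $\lambda\ge1$.

*Proof.* Up to a constant, the Fréchet function is $\langle X,X\rangle-2f(X)$ with
$$f=\langle M,\cdot\rangle-3(\lambda-1)\sum_UM_U\Gamma_U .$$
For $\lambda\ge1$ this $f$ is concave, and Prop. 2.3.2(b) gives uniqueness.

For $\lambda<1$, take three equally weighted landmarks and the sample $e_{12},e_{23}$. Let $W=(e_\Omega+e_1+3e_2+e_3)/4$ and $g=f-\langle W,\cdot\rangle$. By (1.4), $g$ vanishes on $e_1,e_2,e_3,e_\Omega$, and
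$$27g(e_{13})=-\tfrac32-3\lambda<0,\qquad27g(e_{12})=\tfrac32(1-\lambda)>0 .$$
So $W$ is optimal on the orthant of trees having neither $\{1,2\}$ nor $\{2,3\}$ as a clade, but it is not globally optimal. A global minimizer therefore has one of these two clades. Exchanging landmarks 1 and 3 gives a second minimizer. ∎

## 2.5 A convex program for the mean

The program below has one variable $W(I)$ for each set $I$ of one to four landmarks. For disjoint $I\ne\emptyset$ and $J$ with $\#(I\cup J)\le4$, put
$$W(I|J)=\sum_{J'\subseteq J}(-1)^{\#J'}\,W(I\cup J').$$
As before, $W(I|J)=0$ when $I$ meets $J$.

Objective
$$\min\quad\Phi(W)=\int W(ijk)^2-2\int M(ijk)W(ijk)+6\int M(ik|j)W(ij|k) \tag{2.5}$$
Constraints
$$W(I|J)\ge0\qquad\text{for all disjoint }I\neq\emptyset,\ J\text{ with }\#(I\cup J)\le4. \tag{2.6}$$

The objective is convex and the constraints are linear. No constraint asks for $W$ to be a tree.

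**Theorem 2.5.1 (Exact computation).** The program (2.5)–(2.6) attains its minimum, and every optimal solution has $W(ijk)=Z(ijk)$ for all $i,j,k$. For a finite sample with rational edge lengths and weights, $Z$ is rational and can be computed exactly in time polynomial in the input size.

*Proof.* By Möbius inversion, any assignment of the variables comes from a vector $W\in V$ supported on sets of at most four landmarks. Its coefficients may be negative. The two meanings of $W(I|J)$ agree by inclusion–exclusion, and $\Phi(W)=\int W(ijk)^2-2\langle M,W\rangle$.

Extend (2.1) linearly from $e_U$ to $W$. In the notation of Sec. 2.2 this gives
$$\langle\kappa(S,T),W\rangle=-6\int_{i\in A,\,j\in B,\,k\in C}\Big[\,|S\cup T|\,W(ik|j)+\int_{l\notin S\cup T}\big(W(ikl|j)+W(jl|ik)\big)\Big].$$
Each term involves at most four landmarks. So $\langle W,\cdot\rangle$ is concave for every feasible $W$. By Thm. 2.4.1, and then by (1.3) and (2.6),
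$$\langle W,M\rangle\le\langle W,Z\rangle\le\int W(ijk)Z(ijk).$$
The tree $Z$ is feasible, and (2.4) gives $\Phi(Z)=-\int Z(ijk)^2$. Therefore every feasible $W$ satisfies
$$\Phi(W)\ge\Phi(Z)+\int\big(W(ijk)-Z(ijk)\big)^2 .$$
This proves the first assertion.

The program has $O(r^4)$ variables and constraints, and its coefficients are computable in polynomial time. A rational convex quadratic program that attains its minimum has a rational optimal solution computable in polynomial time (Kozlov et al., 1979). Such a solution contains the matrix $Z(ij)$, from which the clades and edge lengths are read off as in Sec. 1.2. ∎

# CHAPTER 3: STABILITY OF TRIPLET MEANS

## 3.1 Introduction

This chapter bounds the response of the mean to changes in the data. All trees have depth at most $H$, and no constant depends on the landmarks or their weights. Sec. 3.2 treats misplaced landmarks, and Sec. 3.3 treats sampling of subjects. We write
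$$\|X-X'\|_1=\int|X(ij)-X'(ij)|$$
for the average discrepancy in the depth at which two landmarks separate.

## 3.2 Misplaced landmarks

The first lemma shows that $D$ and $\|\cdot\|_1$ control each other uniformly in $r$.

**Lemma 3.2.1.** For trees $X,X',Y,Y'$ of depth at most $H$, and $0<\eta\le1$,
$$|\langle X-X',Y-Y'\rangle|\le8H\,\|X-X'\|_1, \tag{3.1}$$
$$\|X-X'\|_1\le2\eta H+\sqrt{2\big(1+\log(1/\eta)\big)D(X,X')}. \tag{3.2}$$

*Proof.* Put $\delta=X-X'$. By (1.1), both $|\delta(ijk)|$ and $|\delta(ij|k)|$ are at most $|\delta(ij)|+|\delta(ik)|$. The corresponding quantities for $Y-Y'$ are at most $H$. Substitution in (1.3) gives (3.1).

For (3.2), let $p(i,j)$ be the mass of $\{k:X(ik)\ge X(ij)\}$. For $k$ in this set, $X(ijk)=X(ij)$ and $X'(ijk)\le X'(ij)$. Hence
$$\int p(i,j)\,\delta(ij)_+^2\le\int\delta(ijk)_+^2=:D_+ .$$
For each $i$ and $t$, the landmarks $j$ with $p(i,j)\le t$ have mass at most $t$. Thus
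$$\int\frac1{\max(p,\eta)}\le\int_0^1\frac{dt}{\max(t,\eta)}=1+\log(1/\eta).$$
The pairs with $p\le\eta$ contribute at most $\eta H$ to $\int\delta(ij)_+$. By Cauchy–Schwarz, the others contribute at most $\sqrt{(1+\log(1/\eta))D_+}$. Exchanging $X$ and $X'$ bounds the negative part in terms of $D_-=\int\delta(ijk)_-^2$. Add the two bounds and use $D_++D_-\le D(X,X')$. ∎

Let $Z,Z'$ be the means belonging to $M,M'$. Condition (2.4) gives $\langle M-Z,Z'-Z\rangle\le0$ and $\langle M'-Z',Z-Z'\rangle\le0$. Their sum is
$$D(Z,Z')\le\langle M-M',Z-Z'\rangle. \tag{3.3}$$
In particular, $Z$ depends continuously on $M$.

**Theorem 3.2.2 (Stability).** Let $Y,Y'$ be jointly distributed random trees of depth at most $H$, with triplet means $Z,Z'$. Then
$$D(Z,Z')\le8H\,\mathbb E\|Y-Y'\|_1 .$$
Suppose in particular that $Y(ij)=Y'(ij)$ for all $i,j$ outside a set of mass at most $\varepsilon$, which may depend on the subject. Then $D(Z,Z')\le16\varepsilon H^2$.

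*Proof.* Both means have depth at most $H$ by Cor. 2.4.2. The right side of (3.3) equals $\mathbb E\langle Y-Y',Z-Z'\rangle$, so (3.1) applies. In the special case $\|Y-Y'\|_1\le2\varepsilon H$. ∎

In the example of Sec. 1.3 we have $H=2$, and each subject is at expected distance at most $2\varepsilon$ from $X^0$ in $\|\cdot\|_1$. So the triplet mean of the sample satisfies $\mathbb ED(Z,X^0)\le32\varepsilon$ for every $n$ and $r$.

By contrast, a star tree has a constant value of $X(ijk)$ on distinct triples. On these triples $X^0(ijk)$ is 0 or 1, and it is 1 on a fraction tending to $1/4$. Every star tree therefore has loss at least $3/16-o(1)$ from $X^0$ as $r\to\infty$.

## 3.3 A law of large numbers for subjects

**Theorem 3.3.1.** Let $Y$ have depth at most $H$, and let $Z_n$ be the triplet mean of $n$ independent copies $Y_1,\dots,Y_n$. Then
$$\mathbb ED(Z_n,Z)\le\frac{80H^2(1+\log n)}{n}.$$

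*Proof.* Let $Z_n'$ be the sample mean after $Y_1$ is replaced by an independent copy $Y_1'$. Put $\Delta=\langle Y_1-Y_1',Z_n-Z_n'\rangle$. By (3.3) and exchangeability,
$$\mathbb ED(Z_n,Z)\le\mathbb E\langle Y_1-M,Z_n\rangle=\mathbb E\langle Y_1-Y_1',Z_n\rangle=\tfrac12\mathbb E\Delta .$$
Applying (3.3) to the two samples gives $D(Z_n,Z_n')\le\Delta/n$. Put $\Lambda=1+\log n$ and use Lem. 3.2.1 with $\eta=1/n$:
$$\Delta\le8H\Big(\frac{2H}n+\sqrt{\frac{2\Lambda\Delta}n}\Big)\le\frac{16H^2}n+\frac\Delta2+\frac{64H^2\Lambda}n .$$
Hence $\Delta\le160H^2\Lambda/n$. ∎

# CHAPTER 4: INCREASING THE NUMBER OF LANDMARKS

## 4.1 Introduction

Landmarks are a finite selection from a continuum of locations, such as the cortical surface. This chapter shows that the means computed from finite selections estimate one object, which does not depend on the selection. Sec. 4.2 constructs this object, and Sec. 4.3 gives a rate of convergence.

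Let $\Omega=[0,1]$ with Lebesgue measure $w$. Up to null sets this covers every atomless standard probability space, including a surface with normalized area.

**Definition 4.1.1.** A *continuum tree* is a bounded, measurable, symmetric function $X:\Omega^2\to[0,\infty)$ satisfying (1.2). Its depth is $\sup X$.

Define $X(ijk)$ and $X(ij|k)$ by (1.1), and extend them linearly to differences and expectations of trees. The formulas for $D$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ are unchanged. Lem. 3.2.1 holds with the same proof. For a measurable set $S$, the tree $e_S$ is the indicator of $S\times S$.

Throughout the chapter, $Y$ is a jointly measurable random continuum tree of depth at most $H$, and $M=\mathbb EY$.

## 4.2 The continuum mean

A *landmark scheme* is a measurable map $\pi:\Omega\to\Omega$ with finite range. An example is the map sending each point to its nearest landmark. It replaces $Y$ by the *step tree* $Y^\pi(ij)=Y(\pi(i)\pi(j))$.

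Call the fibers of $\pi$ *cells*. Weight each landmark by the measure of its cell, and discard null cells. Let $Z^\pi$ be the resulting finite triplet mean, regarded as a step tree on $\Omega$.

**Lemma 4.2.1.**

(a) There are schemes $\pi_m$ with $\mathbb E\|Y^{\pi_m}-Y\|_1\to0$.

(b) For every scheme, $Z^\pi$ and $M^\pi=\mathbb EY^\pi$ satisfy (2.4) with $X$ ranging over all continuum trees.

*Proof.* (a) Divide $\Omega$ into $2^m$ equal intervals, and let $\bar Y_m$ be the average of $Y$ on products of intervals. Then $\mathbb E\|\bar Y_m-Y\|_1\to0$ by martingale convergence and boundedness.

Map each interval to an independent uniform point of itself. On a product of two different intervals, the averages of $|Y^\pi-\bar Y_m|$ and of $|Y-\bar Y_m|$ have the same expectation. So the average of $\mathbb E\|Y^\pi-Y\|_1$ over the random points is at most $2\mathbb E\|\bar Y_m-Y\|_1+2^{-m}H$. Some choice of points does at least as well.

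(b) Fix a measurable set $S$ of positive measure. Split each cell into its parts inside and outside $S$, and discard null parts. Regard the pieces as a new finite landmark set. We apply Lem. 2.3.1 on that set with $f=\langle M^\pi,\cdot\rangle$ and $W=Z^\pi$. The family $\mathcal L$ consists of the original cells and the clades of $Z^\pi$.

A set $U$ that crosses no cell is a union of cells or lies inside one cell. In the first case $\langle M^\pi-Z^\pi,e_U\rangle\le0$ by (2.4), with equality for clades of $Z^\pi$. In the second case, if $U$ lies in the cell of $i$, then Cor. 2.4.2(a) gives
$$\langle M^\pi-Z^\pi,e_U\rangle=|U|^3\big(M^\pi(i)-Z^\pi(i)\big)=0 .$$
The lemma now yields $\langle M^\pi-Z^\pi,e_S\rangle\le0$.

Step trees are non-negative combinations of trees $e_S$. By (a), applied to a constant tree, they approximate every continuum tree in $\|\cdot\|_1$. The inequality in (2.4) therefore extends to all continuum trees by (3.1). The equality in (2.4) is unchanged from the finite case. ∎

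**Theorem 4.2.2 (Continuum mean).** Let $Y$ have depth at most $H$. There is a continuum tree $Z$ of depth at most $H$ that satisfies (2.4) and
$$\mathbb ED(X,Y)\ge\mathbb ED(Z,Y)+D(X,Z)$$
for all continuum trees $X$. It is the unique minimizer of $\mathbb ED(\cdot,Y)$, up to null sets in $\Omega^2$. Every landmark scheme satisfies
$$D(Z^\pi,Z)\le8H\,\mathbb E\|Y^\pi-Y\|_1 .$$

*Proof.* The proof of Thm. 3.2.2 uses only (2.4), the depth bound and (3.1). By Lem. 4.2.1 it gives $D(Z^{\pi_m},Z^{\pi_{m'}})\to0$ as $m,m'\to\infty$. By (3.2), the sequence $Z^{\pi_m}$ is Cauchy in $\|\cdot\|_1$.

Pass to a subsequence that converges almost everywhere, and let $Z$ be its pointwise lower limit. Lower limits preserve (1.2), so $Z$ is a continuum tree of depth at most $H$. Conditions (2.4) pass to the limit by (3.1), and they imply the variance inequality as in Thm. 2.3.3.

Uniqueness follows from that inequality and (3.2). The last assertion follows by applying the proof of Thm. 3.2.2 to $Y^\pi$ and $Y$. ∎

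## 4.3 A law of large numbers for landmarks

The bound in Thm. 4.2.2 depends on how well a scheme approximates the subjects. For random landmarks there is a bound that depends only on $H$ and $r$.

Let $\omega_1,\dots,\omega_r$ be independent uniform points of $\Omega$, independent of $Y$. For a continuum tree $X$, let $X^\omega$ be the tree on $\{1,\dots,r\}$ with $X^\omega(ij)=X(\omega_i\omega_j)$. Give these $r$ landmarks equal weights. Let $\hat Z$ be the triplet mean of $Y^\omega$, with the landmarks held fixed.

**Theorem 4.3.1.** There is an absolute constant $C$ such that, for every $Y$ of depth at most $H$ and every $r\ge2$,
$$\mathbb ED(\hat Z,Z^\omega)\le C\,H^2\,r^{-1/4}\sqrt{\log r}.$$

*Proof.* Since $D\le7H^2$, we may assume $r\ge36$. Put $Q=M-Z$. Conditions (2.4) for $\hat Z$ give
$$D(\hat Z,Z^\omega)\le\langle Q^\omega,\hat Z\rangle-\langle Q^\omega,Z^\omega\rangle .$$
Triples with a repeated index have total weight at most $3/r$, and $\langle Q,Z\rangle=0$. So the second term has expectation $O(H^2/r)$. The first term needs more care because $\hat Z$ depends on all the landmarks.

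*Reduction to partitions.* Fix $h\in(0,H]$. Put indices $i$ and $j$ in the same class if $i=j$ or $\hat Z(ij)\ge h$. Label the classes by a uniformly random injection into $\{1,\dots,r\}$, and let $c_i$ be the label of the class of $i$. The mean is unique, so it commutes with permutations of the landmarks. Hence the pairs $\xi_i=(\omega_i,c_i)$ are exchangeable.

Define
$$\varphi(\xi_1,\xi_2,\xi_3)=Q(\omega_1\omega_2\omega_3)\,\mathbf 1\{c_1=c_2=c_3\}-3\,Q(\omega_1\omega_3|\omega_2)\,\mathbf 1\{c_1=c_2\ne c_3\}.$$
Then $|\varphi|\le3H$. The integrals of the two indicators over $h$ are $\hat Z(123)$ and $\hat Z(12|3)$. It therefore suffices to prove, uniformly in $h$, that
$$\mathbb E\varphi(\xi_1,\xi_2,\xi_3)\le C'H\,r^{-1/4}\sqrt{\log r}. \tag{4.1}$$

*The independent case.* Suppose that $\xi_1,\xi_2,\xi_3$ were independent, each with law $w(d\omega)\chi_c(\omega)$, where $\chi_c\ge0$ and $\sum_c\chi_c=1$. The expectation of $\varphi$ would be $\sum_cG(\chi_c)$, where
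$$G(\chi)=\int Q(ijk)\,\chi(i)\chi(j)\chi(k)-3\int Q(ik|j)\,\chi(i)\chi(j)\big(1-\chi(k)\big).$$
By (2.4), $G(\mathbf 1_S)=\langle Q,e_S\rangle\le0$. Every measurable $\chi:\Omega\to[0,1]$ is a weak-star limit of a sequence of indicators. The products appearing in $G$ then converge weak-star on $\Omega^3$. So $G(\chi)\le0$, and $\varphi$ has non-positive expectation under every such product law.

*Approximate independence.* Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and write $\operatorname{Ent}$ for Shannon entropy. Put
$$u_k=\operatorname{Ent}(c_{k+1}\mid\omega_{k+1},\mathcal F_k).$$
By exchangeability, $u_k$ is non-increasing, and it lies in $[0,\log r]$. With $K=\lfloor\sqrt r\rfloor$, there is therefore a $k$ with $0\le k<K$ and
$$u_k-u_{k+2}\le\frac{2\log r}{K}.$$

Let $\mu$ be the conditional law of $(\xi_{k+1},\xi_{k+2},\xi_{k+3})$ given $\mathcal F_k$. Let $\nu$ be the product of three copies of $w(d\omega)\chi_c(\omega)$, where
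$$\chi_c(\omega)=\mathbb P(c_{k+1}=c\mid\omega_{k+1}=\omega,\mathcal F_k).$$
Write $\boldsymbol\omega$ and $\mathbf c$ for the three locations and the three labels, and $\operatorname{I}$ for mutual information. The chain rule for relative entropy gives
$$\mathbb E\operatorname{KL}(\mu\,\|\,\nu)=\operatorname{I}(\boldsymbol\omega;\mathcal F_k)+3u_k-\operatorname{Ent}(\mathbf c\mid\boldsymbol\omega,\mathcal F_k).$$
The last entropy is at least $3u_{k+2}$. To see this, expand it by the chain rule and condition each label on both of the others.

The locations $\omega_{k+1},\dots,\omega_r$ contain $q=\lfloor(r-k)/3\rfloor$ disjoint triples. These are independent of each other and of $\omega_1,\dots,\omega_k$. Mutual information is superadditive over independent variables, so
$$q\operatorname{I}(\boldsymbol\omega;\mathcal F_k)\le\operatorname{I}(\omega_{k+1},\dots,\omega_r;\mathcal F_k)\le\operatorname{Ent}(c_1,\dots,c_k)\le k\log r .$$
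Consequently
$$\mathbb E\operatorname{KL}(\mu\,\|\,\nu)\le\frac{k\log r}q+\frac{6\log r}K=O\Big(\frac{\log r}{\sqrt r}\Big).$$

By the inequalities of Pinsker and Jensen, the expected total variation distance between $\mu$ and $\nu$ is $O(r^{-1/4}\sqrt{\log r})$. Exchangeability gives $\mathbb E\varphi=\mathbb E\int\varphi\,d\mu$, and the independent case gives $\int\varphi\,d\nu\le0$. This proves (4.1). ∎

**Corollary 4.3.2.** Let $\hat Z_n$ be the triplet mean of $n$ independent copies of $Y$, all observed at the same $r\ge2$ independent uniform landmarks. Then
$$\mathbb E\int\big(\hat Z_n(ijk)-Z^\omega(ijk)\big)^2=O\Big(H^2\Big(\frac{1+\log n}n+\frac{\sqrt{\log r}}{r^{1/4}}\Big)\Big),$$
with an absolute implied constant.

*Proof.* Apply Thm. 3.3.1 conditionally on the landmarks to compare $\hat Z_n$ with $\hat Z$. Then use Thm. 4.3.1 and the triangle inequality in $L^2$. ∎

Thus the sample mean is consistent when the numbers of subjects and landmarks both grow, with no restriction on their relative rates.

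## 4.4 Extensions

The results of Ch. 2 allow arbitrary non-negative weights on the subjects. The triplet mean can therefore be used in treespace kernel smoothing (Skwerer, 2014, Ch. 5), with one convex program for each value of the predictor.

The triplet mean can still be unresolved when subjects disagree on large sets of landmarks. We have not reanalyzed the artery data, so we make no claim about which kind of disagreement is responsible there. For 128 landmarks the program (2.5)–(2.6) has about eleven million variables, and a specialized solver would be useful.

Two theoretical questions remain. We do not know whether the exponent $1/4$ in Thm. 4.3.1 is sharp. Also, $D$ is a squared Euclidean distance on each orthant, so it induces a path metric on treespace. Thm. 2.3.3 suggests that this metric may be non-positively curved. We have not proved this, and none of the results above depends on it.

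# REFERENCES

Bačák, M. (2014). Computing medians and means in Hadamard spaces. *SIAM Journal on Optimization*, 24.

Billera, L. J., Holmes, S. P., and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics*, 27.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2.

Brown, D. G. and Owen, M. (2020). Mean and variance of phylogenetic trees. *Systematic Biology*, 69.

Bryant, D., Francis, A., and Steel, M. (2017). Can we "future-proof" consensus trees? *Systematic Biology*, 66.

Comăneci, A. and Joswig, M. (2022). Tropical medians by transportation. arXiv:2205.00036.

Critchlow, D. E., Pearl, D. K., and Qian, C. (1996). The triples distance for rooted bifurcating phylogenetic trees. *Systematic Biology*, 45.

Day, W. H. E. (1987). Computational complexity of inferring phylogenies from dissimilarity matrices. *Bulletin of Mathematical Biology*, 49.

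Goodwin, A., Lewis, A. S., López-Acedo, G., and Nicolae, A. (2024). Convex optimization on CAT(0) cubical complexes. arXiv:2405.01968.

Hotz, T., Huckemann, S., Le, H., Marron, J. S., Mattingly, J. C., Miller, E., Nolen, J., Owen, M., Patrangenaru, V., and Skwerer, S. (2013). Sticky central limit theorems on open books. *Annals of Applied Probability*, 23.

Huggins, P. M., Li, W., Haws, D., Friedrich, T., Liu, J., and Yoshida, R. (2011). Bayes estimators for phylogenetic reconstruction. *Systematic Biology*, 60.

Jain, K. (2001). A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21.

Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20.

Lammers, L., Nye, T. M. W., and Huckemann, S. F. (2024). Statistics for phylogenetic trees in the presence of stickiness. arXiv:2407.03977.

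Lemoine, F., et al. (2018). Renewing Felsenstein's phylogenetic bootstrap in the era of big data. *Nature*, 556.

Miller, E., Owen, M., and Provan, J. S. (2015). Polyhedral computational geometry for averaging metric phylogenetic trees. *Advances in Applied Mathematics*, 68.

Owen, M. and Provan, J. S. (2011). A fast algorithm for computing geodesic distances in tree space. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 8.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA 2012*.

Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3.

Skwerer, S. (2014). *Tree Oriented Data Analysis*. PhD thesis, University of North Carolina at Chapel Hill. arXiv:1409.5501.

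Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338.

Zariski, O. (1962). The theorem of Riemann–Roch for high multiples of an effective divisor on an algebraic surface. *Annals of Mathematics*, 76.
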